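\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Soj}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\title{When Contagion Runs Both Ways:\\ Characterizing Infection Symmetry in the GI/GI/1 Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

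\begin{document}
\maketitle

\begin{abstract}
A customer in a queue can be infected by someone who came earlier or by someone who comes later. Newman and Pender showed that in the $M/M/1$ queue these two events are independent and equally likely given the sojourn time, and they conjectured the same for general first-come, first-served queues with one server. We determine how far this symmetry extends. Take a stable $GI/GI/1$ queue with positive interarrival and service times in which customers sometimes wait, and fix the overlap threshold $\ell$. We prove that the symmetry holds for every proportion of infectious arrivals if and only if two conditions hold. The service law must be an exponential tilt of the interarrival law, and the sojourn law must be exactly exponential (geometric in the lattice case) beyond $\ell$ plus the smallest interarrival time. Among $M/G/1$, $GI/M/1$ and phase-type queues, only $M/M/1$ qualifies, whatever the threshold. Nevertheless, for each $\ell>0$ we construct an infinite-dimensional family of symmetric queues. We also show that every queue satisfying the tilt condition is a weak limit of queues that are symmetric at some finite threshold. Finally, we correct the $GI/M/1$ infection probability that was obtained by carrying over the symmetry.
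\end{abstract}

\section{Introduction}

Waiting lines keep strangers together for random lengths of time, and this makes them a natural setting for stochastic models of infection. In the model of Newman and Pender \cite{NP}, each arrival is infectious with probability $p$. A susceptible customer is infected if their stay overlaps that of some infectious customer by more than $\ell$. The source may be present upon the customer's arrival, an event written $I_{ua}$, or may come after the arrival, an event written $I_{aa}$.

Given the sojourn time, $I_{aa}$ is easy to analyze, because it involves only future arrivals. The event $I_{ua}$ is harder, because it involves the history of the queue. The $M/M/1$ formulas in \cite{NP} come from the fact that the hard side is an independent copy of the easy side. Conjecture 3.10 of \cite{NP} proposes this for general interarrival and service laws. It says that $\PP(I_{ua})=\PP(I_{aa})$, and that the two events are independent and identically distributed given the sojourn time. The $M/G/1$ approximations and the $G/M/1$ infection probability in that paper rest on the same idea.

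The unconditional equality and the conditional independence are true, and their proofs are short (Lemma \ref{lem:overlap}). The substance of the conjecture is the equality of the two \emph{conditional} probabilities, which we call symmetry. Symmetry can fail. In the $M/D/1$ queue with unit service times, a customer whose sojourn time lies in $(\max(1,\ell),1+\ell)$ waited less than $\ell$. Nobody ahead can have infected this customer, although somebody behind can. The real question is therefore which queues are symmetric. One might expect only the memoryless queues of Burke's theorem. We show that this is the answer at $\ell=0$, and that at every $\ell>0$ there are far more.

\subsection{Contributions of the paper}

All results concern stationary first-come, first-served $GI/GI/1$ queues under the standing assumptions \eqref{eq:standing}. We assume no densities, and no moments beyond the first. A queue is \emph{symmetric at $\ell$} if the symmetry holds at that threshold for all $p\in(0,1)$. We answer the following questions.
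\begin{itemize}
\item \emph{Which queues are symmetric at a given threshold?} Exactly those that satisfy the tilt condition \eqref{eq:C1} and the exact tail condition \eqref{eq:C2}. The same queues are obtained by fixing one $p$ and requiring symmetry at all thresholds from $\ell$ upward (Theorem \ref{thm:main}).
\item \emph{Does any standard model besides $M/M/1$ qualify?} Not if the interarrival or service law has a rational transform, and not if the service law is heavy-tailed (Corollary \ref{cor:rational}).
\item \emph{Are there other examples?} Yes. Let $Y$ be any random variable whose support has endpoints $0$ and $\ell$. Then $Y$ plus an independent exponential is the sojourn time of a queue that is symmetric at $\ell$ and at no smaller threshold (Theorem \ref{thm:family}).
\item \emph{Which shapes can the two laws take?} The weak limits of queues that are symmetric at some threshold are exactly the queues satisfying \eqref{eq:C1} (Theorem \ref{thm:dense}).
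\item \emph{What does a failure of symmetry change?} We compute the infection probability in $GI/M/1$. It agrees with Theorem 5.2 of \cite{NP} for all $p$ only when arrivals are Poisson (Proposition \ref{prop:gm1}).
\end{itemize}

\subsection{Comparison to prior work}

\subsubsection{Overlaps and infection}
Overlap times in the single-server queue were studied by Palomo and Pender \cite{PP}. Kang et al.\ \cite{KDDW} used an unconditional symmetry between earlier and later customers to compute the mean number of transmissions. The conditional symmetry is proved for $M/M/1$ in Lemmas 4.6 and 4.7 of \cite{NP}. We know of no earlier result that decides it for a general class of queues.

\subsubsection{Reversible queues}
The closest classical results are Burke's theorem \cite{Burke}, its joint form due to Draief, Mairesse and O'Connell \cite{DMO}, and Martin's extension \cite{Martin} to Bernoulli--geometric and Bernoulli--exponential laws.
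\begin{itemize}
\item Within his families, Martin shows that the alternating sequence of waiting and sojourn times is reversible exactly under a relation between the parameters. This relation is the special case of \eqref{eq:C1} for those families.
\item Our sufficiency proof, Lemma \ref{lem:suff}, is the detailed balance computation of these papers, restricted to levels above $\ell$. At $\ell=0$ we recover Martin's pairs, up to a common shift (Corollary \ref{cor:zero}).
\item To our knowledge, the necessity of the two conditions for arbitrary laws at a single threshold is new, as are the queues of Section \ref{sec:construct}, which obey detailed balance only above a positive level.
\end{itemize}

\subsubsection{Methods}
Exponential tilting and Wiener--Hopf factorization are standard \cite{Asmussen}. Entropy has been used before to study distributional identities for queues, for example by Prabhakar and Gallager \cite{PG}. In Section \ref{sec:construct} we prescribe the numerator of a transform and obtain its denominator by factorization. This idea is borrowed from inverse scattering and the nonlinear Fourier transform \cite{TT}.

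\subsection{Notation of the paper}
\begin{itemize}
\item Customers are indexed by $\ZZ$, and customer $0$ is the tagged susceptible customer. Customer $n$ arrives at time $A_n$ and has service time $B_n$, waiting time $W_n$ and sojourn time $\Soj_n=W_n+B_n$. We put $T_n=A_{n+1}-A_n$, $W=W_0$ and $\Soj=\Soj_0$.
\item A generic interarrival time $T$ has law $F$ and Laplace transform $\Lap_T$. A generic service time $B$ has law $G$ and transform $\Lap_B$. We put $t_0=\min\supp F$.
\item We write $\tau_k=T_0+\dots+T_{k-1}$ and $\eta_k=B_1+\dots+B_k$. The variables $\Soj$, $\tau_k$ and $\eta_k$ are independent.
\item The variable $\kappa$ is independent of the queue, and $\PP(\kappa=k)=p(1-p)^{k-1}$ for $k\ge1$.
\end{itemize}

\subsection{Organization of the paper}
Section \ref{sec:model} turns symmetry into an identity for the sojourn law, and Section \ref{sec:char} solves that identity. Section \ref{sec:construct} constructs the examples. Section \ref{sec:num} treats the $GI/M/1$ queue, and Section \ref{sec:conc} lists what remains open.

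\section{Stochastic Infection Model}\label{sec:model}

The sequences $(T_n)$ and $(B_n)$ are i.i.d.\ and independent of each other. Service is in order of arrival, and the system is in steady state. By a \emph{queue} we always mean such a system with
\begin{equation}\label{eq:standing}
T>0\text{ and }B>0\text{ a.s.},\qquad \EE B<\EE T<\infty,\qquad \PP(B>T)>0 .
\end{equation}
If the last condition fails, no two customers overlap and nobody is infected. Each customer other than $0$ is infectious with probability $p\in(0,1)$, independently of everything else. The threshold is a constant $\ell\ge0$.

Let
\[
\theta_*=\sup\{r\ge0:\EE e^{r\Soj}<\infty\}
\]
be the decay rate of the sojourn time. It may be zero, but it is finite. Indeed, $\Soj\ge\sum_{i=1}^n(B_{-i}-T_{-i})$ for all $n$, so $\EE e^{r\Soj}\ge(\EE e^{r(B-T)})^n$, and $\EE e^{r(B-T)}>1$ for large $r$. In particular, $\Soj$ is unbounded.

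\begin{definition}
A queue is \emph{$(p,\ell)$-symmetric} if $\PP(I_{ua}\mid\Soj)=\PP(I_{aa}\mid\Soj)$ almost surely. It is \emph{symmetric at $\ell$} if it is $(p,\ell)$-symmetric for every $p\in(0,1)$.
\end{definition}

\subsection{Overlaps with earlier and later customers}

Our first lemma proves the parts of the conjecture that always hold, and it expresses both infection events through independent variables.

\begin{lemma}\label{lem:overlap}
The events $I_{ua}$ and $I_{aa}$ are conditionally independent given $\Soj$. For every bounded measurable $f$,
\begin{align*}
\EE[f(\Soj);I_{aa}]&=\EE[f(\Soj);\,\Soj-\tau_\kappa>\ell],\\
\EE[f(\Soj);I_{ua}]&=\EE[f(\Soj-\tau_\kappa+\eta_\kappa);\,\Soj-\tau_\kappa>\ell].
\end{align*}
In particular, $\PP(I_{ua})=\PP(I_{aa})$.
\end{lemma}

\begin{proof}
Both $I_{ua}$ and $\Soj$ are determined by $(T_n)_{n<0}$, $(B_n)_{n\le0}$ and the types of the earlier customers. The event $I_{aa}$ is determined by $\Soj$ together with variables independent of all these. This gives the conditional independence.

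Customers $n$ and $n+k$ overlap for the time $O_{n,n+k}=(A_n+\Soj_n-A_{n+k})^+$. Arrival and departure times both increase with the index, so only the nearest infectious customer on each side of $0$ matters. The distance to that customer has the law of $\kappa$. The first formula follows.

By stationarity, $\EE[f(\Soj_0);O_{-k,0}>\ell]=\EE[f(\Soj_k);O_{0,k}>\ell]$. On the event $\{O_{0,k}>\ell\}$, customers $1,\dots,k$ all arrive before customer $0$ leaves, so $\Soj_k=\Soj-\tau_k+\eta_k$. Averaging over $k$ gives the second formula.
\end{proof}

After division by $p$, both right-hand sides are power series in $1-p$. Hence a queue is symmetric at $\ell$ if and only if
\begin{equation}\label{eq:key}
\EE[f(\Soj-\tau_k+\eta_k);\,\Soj-\tau_k>\ell]=\EE[f(\Soj);\,\Soj-\tau_k>\ell]
\end{equation}
for all $k\ge1$ and all bounded measurable $f$. It also follows that a queue which is not symmetric at $\ell$ can be $(p,\ell)$-symmetric only for isolated values of $p$.

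\section{Characterizing the Symmetric Queues}\label{sec:char}

In this section we find all solutions of \eqref{eq:key}.

\subsection{Two sufficient conditions}

We call a queue \emph{conjugate with exponent $\theta>0$} if
\begin{equation}\label{eq:C1}
G(dt)=\sigma^{-1}e^{-\theta t}F(dt),\qquad\text{where }\sigma=\Lap_T(\theta). \tag{C1}
\end{equation}
Then $\sigma^kG^{*k}(dt)=e^{-\theta t}F^{*k}(dt)$ for all $k$. Also, $F$ is not a point mass, since $\EE B<\EE T$. So the closed subgroup $H$ of $\RR$ generated by $\supp F-t_0$ is either $\RR$ or $h\ZZ$ for some $h>0$. Let $m$ be Lebesgue measure in the first case, and counting measure on $t_0+h\ZZ$ in the second. Our second condition is that, for some $c>0$,
\begin{equation}\label{eq:C2}
\PP(\Soj\in dx)=c\,e^{-\theta x}\,m(dx)\qquad\text{on }(t_0+\ell,\infty). \tag{C2}
\end{equation}

\begin{lemma}\label{lem:suff}
If \eqref{eq:C1} and \eqref{eq:C2} hold, then the queue is symmetric at every $\ell'\ge\ell$.
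\end{lemma}

\begin{proof}
Condition \eqref{eq:C2} persists when $\ell$ increases, so we may take $\ell'=\ell$. Almost surely $\tau_k\ge t_0$ and $\tau_k\in kt_0+H$. Let $m_k(E)=m(E+kt_0)$. Since $m$ is invariant under $H$, the law of $(\Soj-\tau_k,\tau_k)$ on $(\ell,\infty)\times(0,\infty)$ is
\[
c\,e^{-\theta(w+t)}\,m_k(dw)\,F^{*k}(dt)=c\,\sigma^ke^{-\theta w}\,m_k(dw)\,G^{*k}(dt).
\]
This is a product measure whose second factor is the law of $\eta_k$. It is therefore also the law of $(\Soj-\tau_k,\eta_k)$ on that set. Adding the two coordinates gives \eqref{eq:key}.
\end{proof}

\subsection{The service law must be a tilt}

We now turn to necessity. We recover \eqref{eq:C1} from the rate at which the two sides of \eqref{eq:key} decay in $k$.

\begin{lemma}\label{lem:tilt}
A queue that is symmetric at $\ell$ has $\theta_*>0$ and is conjugate with exponent $\theta_*$.
\end{lemma}

\begin{proof}
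Let $X=\Soj-\ell$ and fix $s>0$. For $k\ge0$ put
\[
L_k=\EE[e^{-sX};X>\tau_k],\qquad J_k=\EE[e^{-s(X-\tau_k)};X>\tau_k].
\]
By \eqref{eq:key}, $L_k=\Lap_B(s)^kJ_k$. We compute the radii of convergence of $\sum L_kz^k$ and $\sum J_kz^k$. Both are at least $1$.

Since $T>0$, the map $r\mapsto1/\Lap_T(r)$ is an increasing homeomorphism from $[0,\infty)$ onto $[1,\infty)$. Take $z=1/\Lap_T(r)$ with $r>0$. Then
\[
\sum_{k\ge0}z^kF^{*k}(dt)=e^{rt}U_r(dt),
\]
where $U_r$ is the renewal measure of the law $e^{-rt}F(dt)/\Lap_T(r)$. This law has a finite positive mean. So $U_r$ is bounded on unit intervals, and by Blackwell's theorem it is bounded away from zero on the subintervals of $[0,\infty)$ of some fixed length. It also has an atom at $0$. Hence, for each $a>0$, the integral $\int_{[0,x)}e^{at}U_r(dt)$ lies between two positive constant multiples of $e^{ax}$, uniformly in $x>0$. Taking $a=r$ and $a=r+s$ gives
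\[
\sum_kL_kz^k\asymp\EE[e^{(r-s)X};X>0],\qquad \sum_kJ_kz^k\asymp\EE[e^{rX};X>0].
\]
The two radii are therefore $1/\Lap_T(\theta_*+s)$ and $1/\Lap_T(\theta_*)$. Since $L_k=\Lap_B(s)^kJ_k$, we get
\begin{equation}\label{eq:tilt}
\Lap_T(\theta_*+s)=\Lap_B(s)\,\Lap_T(\theta_*)\qquad\text{for all }s>0.
\end{equation}
If $\theta_*=0$, then $F=G$, contrary to \eqref{eq:standing}. So $\theta_*>0$, and \eqref{eq:tilt} is \eqref{eq:C1}.
\end{proof}

\subsection{The sojourn time must have an exact exponential tail}

For $k=1$, identity \eqref{eq:key} says only that two sums have the same law. The next lemma upgrades this to an equality of joint laws. The reason is that one pair maximizes entropy given the law of its sum, while the other maximizes entropy given its first coordinate and the mean of its second. We add a small noise so that the argument also covers singular laws.

\begin{lemma}\label{lem:entropy}
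Assume \eqref{eq:C1}. Let $X$ be independent of $T$, with $\EE X^+<\infty$ and $\PP(X>T)>0$. Let $(U,V)$ have the law of $(X-T,T)$ given $X>T$, and let $B$ be independent of $(U,V)$. If $U+B$ and $U+V$ have the same law, then so do $(U,B)$ and $(U,V)$.
\end{lemma}

\begin{proof}
Write $\KL$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\Ent$ for differential entropy. We use that $\KL(\cdot\,\|\,\cdot)$ is jointly lower semicontinuous under weak convergence \cite[Lemma 1.4.3]{DE}. For a pair $(R,Z)$ put
\[
K(R\mid Z)=\KL\big(\law(R,Z)\,\|\,F\otimes\law(Z)\big)=\KL(\law(R)\,\|\,F)+I(R;Z).
\]
Let $\xi$ be uniform on $[0,1]$ and independent of the rest, and let $U_\varepsilon=U+\varepsilon\xi$. Both $V$ and $B$ have bounded densities with respect to $F$, so $\KL(\law(R)\,\|\,F)<\infty$ for $R\in\{V,B\}$. Since $\Ent(U_\varepsilon+R\mid R)=\Ent(U_\varepsilon\mid R)$,
\[
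K(R\mid U_\varepsilon)-K(R\mid U_\varepsilon+R)=\Ent(U_\varepsilon)-\Ent(U_\varepsilon+R).
\]
All these entropies are finite, because the densities are at most $1/\varepsilon$ and the variables are nonnegative with finite means. By hypothesis, the right side is the same for $R=V$ and $R=B$. Hence
\begin{equation}\label{eq:ent}
K(V\mid U_\varepsilon)-K(B\mid U_\varepsilon)=K(V\mid U_\varepsilon+V)-K(B\mid U_\varepsilon+B).
\end{equation}
The hypothesis also gives $\EE V=\EE B$. The function $\log(dG/dF)$ is affine, so
\[
K(B\mid U_\varepsilon)=\EE\log\frac{dG}{dF}(B)=\EE\log\frac{dG}{dF}(V).
\]
The left side of \eqref{eq:ent} is therefore $\KL(\law(V,U_\varepsilon)\,\|\,G\otimes\law(U_\varepsilon))$.

For the right side, write $F_-(x)=F([0,x))$. Given $U+V=x$, the variable $V$ has the law $F$ conditioned on $[0,x)$. Thus $K(V\mid U+V)$ equals
\[
K_0:=-\EE\log F_-(U+V)=-\frac{\EE[F_-(X)\log F_-(X)]}{\PP(X>T)}<\infty .
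\]
By the data processing inequality, $K(V\mid U_\varepsilon+V)\le K_0$. Next, $U>0$, so given $U+B=x$ the law of $B$ is carried by $[0,x)$. Its relative entropy with respect to $F$ is then at least $-\log F_-(x)$. Together with lower semicontinuity, this gives
\[
\liminf_{\varepsilon\to0}K(B\mid U_\varepsilon+B)\ge K(B\mid U+B)\ge-\EE\log F_-(U+B)=K_0 .
\]
So the right side of \eqref{eq:ent} has upper limit at most $0$ as $\varepsilon\to0$. Applying lower semicontinuity to the left side yields $\KL(\law(V,U)\,\|\,G\otimes\law(U))=0$.
\end{proof}

To read off the sojourn law, we use test functions. For a continuous $f\ge0$ with compact support in $(\ell,\infty)$, put
\[
a_f(t)=e^{\theta t}\,\EE f(\Soj-t).
\]

\begin{lemma}\label{lem:haar}
Assume \eqref{eq:C1}. If each $a_f$ is constant $F$-almost everywhere, then \eqref{eq:C2} holds.
\end{lemma}

\begin{proof}
Each $a_f$ is continuous, so it is constant on $\supp F$. Let $u(dx)=e^{\theta x}\PP(\Soj\in dx)$. For $f(w)=e^{\theta w}g(w)$ we have $a_f(t)=\int g(x-t)\,u(dx)$. It follows that $u(E+d)=u(E)$ for all Borel sets $E\subset(t_0+\ell,\infty)$ and all $d\in\supp F-t_0$.

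Choose one such $d_0>0$, and extend the restriction of $u$ to $(t_0+\ell,\infty)$ to a measure on $\RR$ with period $d_0$. Any bounded set can be moved into $(t_0+\ell,\infty)$ by a multiple of $d_0$, so every $d\in\supp F-t_0$ is a period of the extension. The periods of a locally finite measure form a closed group, so they include $H$.

If $H=\RR$, the extension is a multiple of Lebesgue measure. If $H=h\ZZ$, then $B-T\in h\ZZ$, so $W\in h\ZZ$ and $\Soj\in t_0+h\ZZ$. The extension is again a multiple of $m$. The multiple is positive because $\Soj$ is unbounded.
\end{proof}

\subsection{Fixing the proportion of infectious arrivals}

So far $\ell$ has been fixed and $p$ has varied. The same two conditions are forced when $p$ is fixed and the threshold varies.

\begin{lemma}\label{lem:onep}
Fix $p\in(0,1)$. If a queue is $(p,\ell')$-symmetric for every $\ell'\ge\ell$, then \eqref{eq:C1} and \eqref{eq:C2} hold with $\theta=\theta_*$.
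\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:overlap} at every $\ell'\ge\ell$. It shows that $(\Soj-\tau_\kappa,\Soj-\tau_\kappa+\eta_\kappa)$ and $(\Soj-\tau_\kappa,\Soj)$ have the same law on $(\ell,\infty)\times\RR$. Subtracting the first coordinate from the second,
\begin{equation}\label{eq:joint}
(\Soj-\tau_\kappa,\eta_\kappa)\text{ and }(\Soj-\tau_\kappa,\tau_\kappa)\text{ have the same law on }(\ell,\infty)\times\RR .
\end{equation}
With $\Psi(y)=\PP(\Soj>y)$, this gives
\begin{equation}\label{eq:tail}
\EE[e^{-s\eta_\kappa}\Psi(y+\tau_\kappa)]=\EE[e^{-s\tau_\kappa}\Psi(y+\tau_\kappa)]\qquad(y\ge\ell,\ s>0).
\end{equation}

We average over $y$. Let $w_n(y)=\min(e^{(\theta_*+1/n)y},\,C_ne^{(\theta_*-1/n)y})$ and $Z_n=\int_\ell^\infty w_n\Psi\,dy$. By the definition of $\theta_*$, the integral $Z_n$ is finite, and we can choose $C_n$ so that $Z_n\ge n$. For $t\ge0$ put
\[
R_n(t)=\frac1{Z_n}\int_\ell^\infty w_n(y)\Psi(y+t)\,dy=\frac1{Z_n}\int_{\ell+t}^\infty w_n(y-t)\Psi(y)\,dy\ \in[0,1].
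\]
The ratio $w_n(y-t)/w_n(y)$ lies between $e^{-(\theta_*+1/n)t}$ and $e^{-(\theta_*-1/n)t}$. Also, $\int_\ell^{\ell+t}w_n\Psi\,dy$ is bounded in $n$. Hence $R_n(t)\to e^{-\theta_*t}$. Integrate \eqref{eq:tail} against $w_n/Z_n$ and use dominated convergence to get
\[
\EE\big[(\Lap_B(s)\Lap_T(\theta_*))^\kappa\big]=\EE\big[\Lap_T(\theta_*+s)^\kappa\big].
\]
The map $x\mapsto\EE x^\kappa$ is strictly increasing on $[0,1]$, so \eqref{eq:tilt} holds. As before, this gives $\theta_*>0$ and \eqref{eq:C1}.

Now fix a test function $f$, and let $\bar a_k=\int a_f\,dG^{*k}=\sigma^{-k}\,\EE f(\Soj-\tau_k)$. Let $(\kappa',\tau')$ have law proportional to $\PP(\kappa=k)\,\sigma^k\,G^{*k}(dt)$. Then $a_f(\tau')$ is integrable, and
\[
\bar a_{\kappa'}=\EE[a_f(\tau')\mid\kappa'].
\]
Integrating $f(w)g(t)$ against the two laws in \eqref{eq:joint} gives $\EE[\bar a_{\kappa'}\,g(\tau')]=\EE[a_f(\tau')\,g(\tau')]$ for all bounded $g$. That is,
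\[
a_f(\tau')=\EE[\bar a_{\kappa'}\mid\tau'].
\]
Two integrable variables, each a conditional expectation of the other, are almost surely equal. This follows from Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$. On $\{\kappa'=1\}$ we find that $a_f=\bar a_1$ almost everywhere for $G$, and hence for $F$. Lemma \ref{lem:haar} gives \eqref{eq:C2}.
\end{proof}

\subsection{The characterization}

We can now assemble the lemmas.

\begin{theorem}\label{thm:main}
For a queue satisfying \eqref{eq:standing} and a threshold $\ell\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] The queue is $(p,\ell)$-symmetric for every $p\in(0,1)$.
\item[(b)] For some $p\in(0,1)$, the queue is $(p,\ell')$-symmetric for every $\ell'\ge\ell$.
\item[(c)] Conditions \eqref{eq:C1} and \eqref{eq:C2} hold for some $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:suff}, (c) implies (a) and (b). By Lemma \ref{lem:onep}, (b) implies (c).

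Assume (a). Lemma \ref{lem:tilt} gives \eqref{eq:C1} with $\theta=\theta_*>0$, so $\EE\Soj<\infty$. The case $k=1$ of \eqref{eq:key} is the hypothesis of Lemma \ref{lem:entropy} for $X=\Soj-\ell$. Hence, for every test function $f$ and every bounded $g$,
\[
\int g(t)\,\EE f(\Soj-t)\,F(dt)=\EE f(\Soj-\tau_1)\int g(t)\,\sigma^{-1}e^{-\theta t}F(dt).
\]
So $a_f$ is constant $F$-almost everywhere, and Lemma \ref{lem:haar} gives \eqref{eq:C2}.
\end{proof}

By (c), the thresholds at which a queue is symmetric form a half-line $[\ell_*,\infty)$, where $\ell_*=\infty$ means that there are none. We call $\ell_*$ the \emph{critical threshold} of the queue. It is infinite for the models most used in practice.

\begin{corollary}\label{cor:rational}
Suppose that $\ell_*<\infty$. Then $\EE e^{\theta B}<\infty$ for some $\theta>0$. If $\Lap_T$ or $\Lap_B$ is rational, then the queue is $M/M/1$. This applies to all $M/G/1$, $GI/M/1$, $PH/G/1$ and $GI/PH/1$ queues satisfying \eqref{eq:standing}.
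\end{corollary}

\begin{proof}
By \eqref{eq:C1}, $\EE e^{\theta B}=1/\sigma$, and if one transform is rational then both are. A law on $(0,\infty)$ with a rational transform has a real analytic density. Hence $t_0=0$ and $H=\RR$.

When $\Lap_B$ is rational, so is the transform of $W$ \cite[Section II.5.10]{Cohen}, and therefore so is that of $\Soj$. The density of $\Soj$ is thus analytic on $(0,\infty)$, and \eqref{eq:C2} shows that $\Soj$ is exponential with rate $\theta$. Then $W_1=(\Soj-T_0)^+$ has transform $1-\sigma+\sigma\theta/(\theta+s)$. Dividing the transform of $\Soj$ by this gives $\Lap_B(s)=\theta/(\theta+(1-\sigma)s)$. So $B$ is exponential, and by \eqref{eq:C1} so is $T$.
\end{proof}

At the other extreme, $\ell_*=0$ gives back known queues. Call a nonnegative variable \emph{Bernoulli--memoryless} if, given that it is positive, it is exponential or is $h$ times a geometric variable on $\{1,2,\dots\}$. The geometric variable may be the constant $1$.

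\begin{corollary}\label{cor:zero}
A queue has $\ell_*=0$ if and only if it is conjugate and $B-t_0$ is Bernoulli--memoryless.
\end{corollary}

\begin{proof}
Condition \eqref{eq:C2} at $\ell=0$ says that $\Soj-t_0$ is Bernoulli--memoryless with decay rate $\theta$. The same then holds for $W_1=(\Soj-T_0)^+$. The two transforms are ratios of affine functions of $s$, or of $e^{-hs}$ in the lattice case, with a common denominator. Their quotient, the transform of $B-t_0$, is again such a ratio. So $B-t_0$ is Bernoulli--memoryless.

Conversely, let $B^\circ$ have the law of $B-t_0$ given $B>t_0$. By lack of memory, the strict ascending ladder heights of the walk with steps $B-T$ have the law of $B^\circ$. So $\Soj-t_0$ is a sum of $N$ independent copies of $B^\circ$, where $N$ is a geometric variable on $\{0,1,\dots\}$ plus an independent Bernoulli variable. Given $N\ge1$, the count $N$ is geometric, so $\Soj-t_0$ is Bernoulli--memoryless. Since $\EE e^{\theta(B-T)}=1$, its decay rate is $\theta$ by the Cram\'er--Lundberg estimate \cite[Chapter XIII]{Asmussen}.
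\end{proof}

\section{Constructing Symmetric Queues}\label{sec:construct}

The two corollaries might suggest that $\ell_*$ is always $0$ or $\infty$. In this section we show that every intermediate value occurs. We work backward, choosing the sojourn law first and then solving for the queue.

For a real signed measure $\nu$ on $\RR$, let $\hat\nu(z)=\int e^{-zx}\nu(dx)$, and let $\check\nu$ be its reflection about $0$. For $\gamma\ge0$, the measures with $\int e^{\gamma|x|}\,|\nu|(dx)<\infty$ form a Banach algebra $\MM_\gamma$ under convolution, with unit $\delta_0$. We write $\exp$ for its exponential and identify integrable functions with measures. For rates $0<\lambda<\mu$ put
\[
\theta=\mu-\lambda,\qquad \alpha=\frac{\mu-\lambda}2,\qquad \beta=\frac{\mu+\lambda}2,\qquad\text{so that}\quad\beta^2-\alpha^2=\lambda\mu .
\]

\subsection{From a factorization to a queue}

\begin{lemma}\label{lem:build}
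Let $g$ and $P$ be finite signed measures on $[0,\ell]$. Suppose that $P*Q=\delta_0$, where $Q$ is supported on $[0,\infty)$ and $Q\in\MM_\gamma$ for some $\gamma>\alpha$. Suppose also that
\begin{equation}\label{eq:factor}
(\beta^2-z^2)\,\hat P(z)\hat P(-z)=\alpha^2-z^2+\hat g(z)\hat g(-z),
\end{equation}
and that the function
\begin{equation}\label{eq:b}
b(x)=e^{-\beta x}\int_{[0,x]}e^{\beta y}\,(g*Q)(dy),\qquad x>0,
\end{equation}
is nonnegative and not almost everywhere zero. Let $T$ and $B$ have densities proportional to $e^{\alpha x}b(x)$ and $e^{-\alpha x}b(x)$. Then \eqref{eq:standing} holds, the queue is conjugate with exponent $\theta$, and
\begin{equation}\label{eq:soj}
\EE e^{-s\Soj}=\frac{\theta}{\theta+s}\cdot\frac{\hat g(s+\alpha)}{\hat g(\alpha)} .
\end{equation}
In particular, $\ell_*\le\ell$.
\end{lemma}

\begin{proof}
We have $\hat b(z)=\hat g(z)\hat Q(z)/(z+\beta)$ for $\re z>-\min(\gamma,\beta)$. So both densities can be normalized and have finite means, and $\hat g(\alpha)\ne0$. Condition \eqref{eq:C1} holds by construction. It gives $\EE B<\EE T$, and $\PP(B>T)>0$ because the two densities are positive on the same set. By \eqref{eq:factor},
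\begin{equation}\label{eq:WH}
1-\hat b(z)\hat b(-z)=\frac{\alpha^2-z^2}{\beta^2-z^2}\,\hat Q(z)\hat Q(-z),\qquad|\re z|\le\alpha .
\end{equation}
Thus $\hat b(\alpha)\hat b(-\alpha)=1$, and so $\EE e^{-s(B-T)}=\hat b(s+\alpha)\hat b(-s-\alpha)$ for imaginary $s$.

Let $\omega$ be the finite signed measure on $[0,\infty)$ with transform
\[
\hat\omega(s)=\frac{\theta}{\mu\hat P(\alpha)}\cdot\frac{s+\mu}{s+\theta}\cdot\hat P(s+\alpha).
\]
It has total mass one. Putting $z=s+\alpha$ in \eqref{eq:WH} gives
\[
\hat\omega(s)\big(1-\EE e^{-s(B-T)}\big)=\frac{\theta}{\mu\hat P(\alpha)}\Big(1-\frac{\lambda}{\lambda-s}\Big)\hat Q(-s-\alpha).
\]
The right side is the transform of a finite signed measure on $(-\infty,0]$. Hence $\omega$ and $\omega*\law(B-T)$ agree on $(0,\infty)$. The kernel of the chain $w\mapsto(w+B-T)^+$ preserves total mass, so it leaves $\omega$ invariant. This chain converges in law to $W$ from every starting point. By dominated convergence, $\omega$ is the law of $W$.

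Multiplying $\hat\omega(s)$ by $\Lap_B(s)=\hat b(s+\alpha)/\hat b(\alpha)$ gives \eqref{eq:soj}. So $\Soj$ has the density
\[
\frac{\theta e^{-\theta x}}{\hat g(\alpha)}\int_{[0,x]}e^{\alpha y}\,g(dy).
\]
The integral is constant for $x\ge\ell$, so \eqref{eq:C2} holds.
\end{proof}

The choice $g=\sqrt{\lambda\mu}\,\delta_0$ and $P=\delta_0$ gives the $M/M/1$ queue. To solve \eqref{eq:factor} for other $g$, define the even function
\[
r_g(u)=\frac1{2\beta}\int\sinh\big(\beta(|x|-|u|)^+\big)\,(g*\check g)(dx).
\]

\begin{lemma}\label{lem:r}
Let $\gamma>\beta$. The map $g\mapsto r_g$ is continuous from $\MM_\gamma$ to itself. If $g\in\MM_\gamma$ and $\hat g(\beta)\hat g(-\beta)=\lambda\mu$, then
\begin{equation}\label{eq:r}
(\beta^2-z^2)\big(1-\hat r_g(z)\big)=\alpha^2-z^2+\hat g(z)\hat g(-z),\qquad|\re z|\le\gamma .
\end{equation}
Suppose further that $g$ is supported on $[0,\ell]$, that $\delta_0-r_g=P*\check P$, and that $P*Q=\delta_0$, where $P$ and $Q$ are finite signed measures on $[0,\infty)$. Then $P$ is supported on $[0,\ell]$ and \eqref{eq:factor} holds.
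\end{lemma}

\begin{proof}
For fixed $x$, the function $u\mapsto\sinh(\beta(|x|-|u|)^+)/(2\beta)$ has norm at most $e^{\gamma|x|}/(2\beta(\gamma-\beta))$ in $\MM_\gamma$. This gives the continuity. The transform of the same function is
\[
\frac{\cosh\beta x-\cosh zx}{\beta^2-z^2}.
\]
Integrating against the even measure $g*\check g$ gives $(\beta^2-z^2)\,\hat r_g(z)=\lambda\mu-\hat g(z)\hat g(-z)$, which is \eqref{eq:r}.

If $g$ is supported on $[0,\ell]$, then $r_g$ vanishes outside $[-\ell,\ell]$. So $P=(\delta_0-r_g)*\check Q$ is supported on $(-\infty,\ell]$, and hence on $[0,\ell]$. Now \eqref{eq:r} gives \eqref{eq:factor}.
\end{proof}

\subsection{An infinite-dimensional family at every threshold}

When $g$ is a positive measure, both the factorization and the positivity of $b$ are automatic. No smallness assumption is needed.

\begin{theorem}\label{thm:family}
Let $\ell>0$ and $0<\lambda<\mu$. Let $Y$ be any random variable whose support has minimum $0$ and maximum $\ell$. There is a queue, conjugate with exponent $\mu-\lambda$, whose sojourn time has the law of $Y$ plus an independent exponential variable with rate $\mu-\lambda$. Its critical threshold is exactly $\ell$.
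\end{theorem}

\begin{proof}
Let $g(dy)=a\,e^{\alpha y}\,\PP(Y\in dy)$, where $a>0$ is fixed by $a^2\,\EE e^{-\lambda Y}\,\EE e^{\mu Y}=\lambda\mu$. Then $\hat g(\beta)\hat g(-\beta)=\lambda\mu$, and $r=r_g$ is nonnegative with compact support. At $z=\alpha$, identity \eqref{eq:r} gives
\[
1-\hat r(\alpha)=\frac{\hat g(\alpha)\hat g(-\alpha)}{\lambda\mu}>0 .
\]
So $\hat r(0)\le\hat r(\gamma)<1$ for some $\gamma>\alpha$. The even function
\[
d=\sum_{n\ge1}\frac{r^{*n}}{n}\ \ge0
\]
satisfies $\int e^{\gamma x}d(x)\,dx=-\log(1-\hat r(\gamma))<\infty$. Hence $d\in\MM_\gamma$, and comparing Fourier transforms shows that $\exp(-d)=\delta_0-r$.

Let $d_+$ be the restriction of $d$ to $(0,\infty)$, and put $P=\exp(-d_+)$ and $Q=\exp(d_+)$. Then $P*\check P=\delta_0-r$. By Lemma \ref{lem:r}, $P$ is supported on $[0,\ell]$ and \eqref{eq:factor} holds. We have $Q\ge\delta_0$, $g\ge0$ and $0\in\supp g$, so $b>0$ on $(0,\infty)$. Lemma \ref{lem:build} now gives a queue with $t_0=0$ and
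\[
\EE e^{-s\Soj}=\frac{\theta}{\theta+s}\,\EE e^{-sY}.
\]
The density of $\Soj$ is $\theta e^{-\theta x}\,\EE[e^{\theta Y};Y\le x]$. The last factor is constant for $x\ge\ell$ and strictly smaller for $x<\ell$. By Theorem \ref{thm:main}, $\ell_*=\ell$.
\end{proof}

Different laws of $Y$ give different sojourn laws, so the family is infinite-dimensional. It is also explicit. By \eqref{eq:b}, the service time is an independent sum
\[
B=Y+\mathrm{Exp}(\mu)+C,
\]
where $C$ is compound Poisson with L\'evy density $e^{-\alpha x}d(x)$ on $(0,\infty)$. In these queues the method of \cite{NP} is exact. For every threshold $\ell'\ge\ell$, Lemma \ref{lem:overlap} and Theorem \ref{thm:main} give
\[
\PP(I_{ua}\cup I_{aa})=\EE[e^{\theta Y}]\,e^{-\theta\ell'}\int_0^\infty\theta e^{-\theta x}\big(1-\PP(\tau_\kappa\ge x)^2\big)\,dx .
\]

\subsection{Approximating every conjugate queue}

We next allow $g$ to be signed. This shows that \eqref{eq:C2} can be arranged, at a large enough threshold, by an arbitrarily small change in any conjugate queue. We first prepare the interarrival law by mixing in a slowly decaying exponential. That component will keep $b$ positive when we truncate $g$.

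\begin{lemma}\label{lem:prepare}
Let $F$ be a finite mixture of Erlang laws and let $\theta=2\alpha>0$. There is a $\lambda>0$ such that the following holds, with $\mu=\lambda+\theta$, for all small $\varepsilon>0$. Let $f_\varepsilon$ be the density of $(1-\varepsilon)F+\varepsilon\,\mathrm{Exp}(\lambda)$, and let $\phi_\varepsilon$ be its Laplace transform. Then there are $\gamma>\beta$ and $g_0,P_0,Q_0\in\MM_\gamma$, supported on $[0,\infty)$, such that
\[
\hat g_0(\beta)\hat g_0(-\beta)=\lambda\mu,\qquad P_0*Q_0=\delta_0,\qquad\delta_0-r_{g_0}=P_0*\check P_0,
\]
and the function \eqref{eq:b} formed from $g_0$ and $Q_0$ is $b_0(x)=e^{-\alpha x}f_\varepsilon(x)/\sqrt{\phi_\varepsilon(\theta)}$.
\end{lemma}

\begin{proof}
Consider the even rational function
\[
\Delta_\varepsilon(z)=1-\frac{\phi_\varepsilon(\alpha+z)\,\phi_\varepsilon(\alpha-z)}{\phi_\varepsilon(2\alpha)} .
\]
In its strip of convergence, $1-\Delta_\varepsilon$ is the transform of an even nonnegative function. It is therefore strictly convex on the real axis, and off that axis its modulus is strictly less than its value at $\re z$. It equals $1$ at $\pm\alpha$. So the only zeros of $\Delta_0$ in $|\re z|\le\alpha$ are simple zeros at $\pm\alpha$. Choose $\lambda$ so small that the strip $\Sigma=\{|\re z|\le\alpha+2\lambda\}$ contains no other zero of $\Delta_0$ and no pole of $\phi_0(\alpha\pm z)$. Note that $\beta=\alpha+\lambda$.

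The functions $N_\varepsilon(z)=(\beta^2-z^2)\Delta_\varepsilon(z)$ are analytic near $\Sigma$, and they converge locally uniformly to $N_0$ as $\varepsilon\to0$. Also, $\Delta_\varepsilon(z)\to1$ as $|z|\to\infty$, uniformly in $\varepsilon$. By Hurwitz's theorem, for small $\varepsilon$ the function $N_\varepsilon$ has exactly four zeros in $\Sigma$. They are $\pm\alpha$ and $\pm\beta_\varepsilon$, with $\beta_\varepsilon$ near $\beta$. The zero $\beta_\varepsilon$ is real, because nonreal zeros come in conjugate pairs. For $\varepsilon>0$, the function $\Delta_\varepsilon$ is negative on $(\alpha,\beta)$ by convexity, and it has a pole at $\beta$. Hence $\beta_\varepsilon>\beta$.

It follows that $\Phi(z)=(\alpha^2-z^2)/N_\varepsilon(z)$ has no zero or pole in $|\re z|\le\beta$. It is even, real and rational, and $\Phi(\infty)=1$. Let $\hat P_0$ be the rational function with $\hat P_0(\infty)=1$ whose zeros and poles are those of $\Phi$ in the left half-plane. Then $\Phi(z)=\hat P_0(z)\hat P_0(-z)$. Put
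\[
\hat Q_0=1/\hat P_0,\qquad \hat g_0(z)=(z+\beta)\,\hat b_0(z)\,\hat P_0(z).
\]
These three rational functions are bounded at infinity, and all their poles lie in $\re z<-\beta$. So they are transforms of measures on $[0,\infty)$ that belong to $\MM_\gamma$ for some $\gamma>\beta$.

Since $\hat b_0(z)\hat b_0(-z)=1-\Delta_\varepsilon(z)$, we have
\[
\hat g_0(z)\hat g_0(-z)=(\beta^2-z^2)\Phi(z)-(\alpha^2-z^2).
\]
At $z=\beta$ this equals $\lambda\mu$. Comparison with \eqref{eq:r} gives $1-\hat r_{g_0}=\Phi$. Finally, $\hat g_0\hat Q_0/(z+\beta)=\hat b_0$ by definition.
\end{proof}

\begin{theorem}\label{thm:dense}
Let $(F,G)$ satisfy \eqref{eq:standing}. There are queues $(F_n,G_n)$ with finite critical thresholds such that $F_n\to F$ and $G_n\to G$ weakly if and only if $(F,G)$ is conjugate.
\end{theorem}

\begin{proof}
Suppose that such queues exist. By Theorem \ref{thm:main} they are conjugate, and along a subsequence their exponents $\theta_n$ converge to some $\theta\in[0,\infty]$. If $\theta<\infty$, then \eqref{eq:C1} passes to the limit, and $\theta>0$ because $F\ne G$. If $\theta=\infty$, then for $t_0<t'<t$,
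\[
G_n((t,\infty))\le\frac{e^{-\theta_n(t-t')}}{F_n([0,t'))}\longrightarrow0 .
\]
This gives $B\le t_0\le T$ almost surely, contrary to \eqref{eq:standing}.

Conversely, let $(F,G)$ be conjugate with exponent $\theta$. Tilting by a fixed exponent is weakly continuous, so it suffices to approximate $F$ using queues with exponent $\theta$. Finite Erlang mixtures are weakly dense. It is therefore enough to approximate each density $f_\varepsilon$ of Lemma \ref{lem:prepare}. Fix one, together with $\gamma,g_0,P_0,Q_0$.

For large $\ell$, let $g_\ell$ be the restriction of $g_0$ to $[0,\ell]$, multiplied by the positive constant that makes $\hat g_\ell(\beta)\hat g_\ell(-\beta)=\lambda\mu$. This constant tends to $1$, so $g_\ell\to g_0$ in $\MM_\gamma$ as $\ell\to\infty$. By Lemma \ref{lem:r}, the even function
\[
e_\ell=(r_{g_\ell}-r_{g_0})*Q_0*\check Q_0
\]
tends to $0$ in $\MM_\gamma$. It satisfies $\delta_0-r_{g_\ell}=P_0*\check P_0*(\delta_0-e_\ell)$. For large $\ell$, let $d_\ell$ be the restriction of $\sum_{n\ge1}e_\ell^{*n}/n$ to $(0,\infty)$, and put
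\[
P_\ell=P_0*\exp(-d_\ell),\qquad Q_\ell=Q_0*\exp(d_\ell).
\]
Then $P_\ell*Q_\ell=\delta_0$ and $P_\ell*\check P_\ell=\delta_0-r_{g_\ell}$. By Lemma \ref{lem:r}, $P_\ell$ is supported on $[0,\ell]$ and \eqref{eq:factor} holds.

Let $b_\ell$ be the function \eqref{eq:b} formed from $g_\ell$ and $Q_\ell$. We have $g_\ell*Q_\ell\to g_0*Q_0$ in $\MM_\gamma$, and $\gamma>\beta$. So $e^{\beta x}b_\ell(x)$ converges uniformly on $(0,\infty)$ to
\[
e^{\beta x}b_0(x)=\frac{e^{\lambda x}f_\varepsilon(x)}{\sqrt{\phi_\varepsilon(\theta)}}\ \ge\ \varepsilon\lambda .
\]
Thus $b_\ell>0$ for large $\ell$, and Lemma \ref{lem:build} gives a queue with exponent $\theta$ and $\ell_*\le\ell$. Since $\alpha<\beta$, its interarrival density converges to $f_\varepsilon$ in $L^1$.
\end{proof}

For example, an $E_2/E_2/1$ queue is conjugate, so it is a limit of queues with finite critical thresholds. Yet by Corollary \ref{cor:rational} it is not itself symmetric at any threshold. By contrast, an $M/G/1$ or $GI/M/1$ queue other than $M/M/1$ is not conjugate. It therefore has a weak neighborhood in which every queue has $\ell_*=\infty$.

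\section{Numerical Insights for the $GI/M/1$ Queue}\label{sec:num}

Let service be exponential with rate $\mu$, and let $\rho^*\in(0,1)$ solve $\rho^*=\Lap_T(\mu-\mu\rho^*)$. Write $I=I_{ua}\cup I_{aa}$. Theorem 5.2 of \cite{NP} states that
\begin{equation}\label{eq:NP}
\PP(I)=\frac{2\rho^*p}{1-\rho^*+2\rho^*p}\,e^{-\mu(1-\rho^*)\ell}.
\end{equation}
This is the value obtained by treating $I_{aa}$ as a conditionally independent copy of $I_{ua}$. Corollary \ref{cor:rational} rules out that step for non-Poisson arrivals, so we compute the two sides separately.

\begin{proposition}\label{prop:gm1}
In the $GI/M/1$ queue, put $q=1-p$ and $\varphi=\Lap_T(\mu(1-q\rho^*))$. Then
\begin{equation}\label{eq:gm1}
\PP(I)=\Big(1-\frac{1-\rho^*}{1-q\rho^*}\cdot\frac{1-\varphi}{1-q\varphi}\Big)\,e^{-\mu(1-\rho^*)\ell}.
\end{equation}
This agrees with \eqref{eq:NP} for all $p\in(0,1)$ if and only if arrivals are Poisson.
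\end{proposition}

\begin{proof}
Let $\theta=\mu(1-\rho^*)$. The tagged customer finds $n$ others with probability $(1-\rho^*)(\rho^*)^n$. So the joint density of $n$, their ordered departure times and $\Soj=x$ is
\[
(1-\rho^*)(\rho^*)^n\mu^{n+1}e^{-\mu x}=\theta e^{-\theta x}\cdot(\mu\rho^*)^ne^{-\mu\rho^*x}.
\]
Thus $\Soj$ is exponential with rate $\theta$, and given $\Soj$ these departures form a Poisson process of rate $\mu\rho^*$. Given $\Soj=\ell+x$ with $x>0$, the complements of $I_{ua}$ and $I_{aa}$ have probabilities $e^{-p\mu\rho^*x}$ and $\PP(\tau_\kappa\ge x)$. With $\zeta=\theta+p\mu\rho^*=\mu(1-q\rho^*)$, conditional independence gives
\[
\PP(I^c\mid\Soj>\ell)=\int_0^\infty\theta e^{-\zeta x}\,\PP(\tau_\kappa\ge x)\,dx=\frac\theta\zeta\Big(1-\frac{p\varphi}{1-q\varphi}\Big).
\]
This is \eqref{eq:gm1}. Formula \eqref{eq:NP} gives $\theta/(\zeta+p\mu\rho^*)$ for the same quantity. The two agree exactly when $\Lap_T(\zeta)=\mu\rho^*/(\mu\rho^*+\zeta)$. As $p$ ranges over $(0,1)$, the point $\zeta$ ranges over an interval. So agreement for all $p$ means that $T$ is exponential.
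\end{proof}

Table \ref{tab:gm1} compares both formulas with simulations reported in \cite{NP}. The simulated values fall below \eqref{eq:NP} and are close to \eqref{eq:gm1}. The failure of symmetry is thus already visible in those experiments.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Queue & Arrival rate & Simulation in \cite{NP} & Formula \eqref{eq:NP} & Formula \eqref{eq:gm1}\\\hline
$D/M/1$ & .50 & .129 & .136 & .130\\
$D/M/1$ & .75 & .416 & .435 & .415\\
$D/M/1$ & .90 & .719 & .733 & .716\\
$E_2/M/1$ & .50 & .275 & .280 & .274\\\hline
\end{tabular}
\caption{Probability of infection for $\mu=1$, $\ell=0.5$ and $p=0.5$.}
\label{tab:gm1}
\end{table}

\section{Conclusion}\label{sec:conc}

We have characterized the $GI/GI/1$ queues, under \eqref{eq:standing}, that satisfy the conjecture of Newman and Pender at a given threshold for all proportions of infectious arrivals. The tilt condition cannot be avoided, even in a limit. The tail condition excludes every queue with rational transforms except $M/M/1$, yet it has an infinite-dimensional family of solutions at each positive threshold.

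Two questions remain open. First, Theorem \ref{thm:main} lets either $p$ or $\ell$ be fixed, but it does not describe the queues that are symmetric at a single pair $(p,\ell)$. Second, our proof of Theorem \ref{thm:dense} gives no rate. It would be useful to know how large the threshold must be before a symmetric queue can come within a given distance of a given conjugate one.

\end{document}
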